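\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{The Arrival Order in Online Resource Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online resource allocation problems whose requests arrive in random order. Each request must be allocated irrevocably to one of its feasible sets of resources, and costs are polynomials of degree at most $d$ with non-negative coefficients. In adversarial order, the best deterministic competitive ratio is $\Theta(d)^{d+1}$. Offline, the threshold of polynomial-time approximation is the much smaller Bell number $B_{d+1}=((1+o(1))\frac{d}{e\ln d})^{d+1}$. We show that random order closes this gap up to a subexponential factor. If the number of requests is known, a randomized algorithm is $2^{o(d)}B_{d+1}$-competitive for arbitrary weights as $d\to\infty$. For general families of allocations, no online algorithm is better than $B_{d+1}$-competitive. For unweighted requests, the upper bound is also achieved by best replies to modified costs with one reset. In contrast, the unmodified best reply algorithm has competitive ratio $((\gamma+o(1))d)^d$ for unweighted requests in random order, where $\gamma\approx0.815$ is an explicit constant. The matching lower bound holds on a single instance for every arrival order.
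\end{abstract}

\section{Introduction}

We ask how much the order of arrival matters in online resource allocation. Requests are revealed one at a time. Each has a weight and a family of feasible allocations, which are sets of resources, and one of these sets has to be selected at once. The cost per unit of load on a resource is a polynomial of degree at most $d$ in its load, and the goal is to minimize the total cost. The simplest rule is the \emph{best reply algorithm}, which gives every request the allocation that is cheapest for that request when it arrives.

One application is speed scaling, where resources are processors and the cost is the energy needed to finish their load in time. Another is congestion games, where requests are users who choose routes, and the best reply algorithm is a one-round walk from the empty state. The worst known instances rely on a carefully arranged sequence of arrivals. Users of a navigation service do not coordinate their arrivals in this way. Moreover, a planner who uses a one-round walk as an approximation algorithm may choose the order herself.

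This raises two questions. Can an online algorithm compete with the best offline approximation algorithm once the order is random? And can the best reply algorithm do so, in a random or a well-chosen order? For large $d$, we answer the first question positively up to a factor of $2^{o(d)}$, and the second one negatively.

\subsection{Related Work}

For the offline problem, Makarychev and Sviridenko~\cite{MS} gave a $(B_{d+1}+\varepsilon)$-approximation, where $B_{d+1}$ is the $(d+1)$-st Bell number. Paccagnan and Gairing~\cite{PG} proved that every factor below $B_{d+1}$ is NP-hard to achieve, even for unweighted requests.

Klimm, Schmand and T\"onnis~\cite{KST}, whose paper is our starting point, observe that the offline approach needs all requests in advance, and analyze the best reply algorithm as an alternative. In adversarial order, they bound its competitive ratio by roughly $(1.523d)^{d+1}$ for unweighted and $(1.77d)^{d+1}$ for weighted requests; see also Bil\`o and Vinci~\cite{BV}. Farzad et al.~\cite{FOV} gave a lower bound of $(d+1)^{d+1}$. Other greedy rules have better guarantees for weighted requests~\cite{Car,LLN}, but every deterministic online algorithm has ratio $\Omega(d)^{d+1}$~\cite{AAG,Car}.

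In random order, Kesselheim et al.~\cite{KRTV} solve packing programs by optimizing over the requests seen so far and rounding the solution for the current request. Gupta and Molinaro~\cite{GM} and Molinaro~\cite{Mol} balance loads greedily and restart halfway through the input. Their guarantees are nearly optimal when individual requests are small relative to the optimum. Im et al.~\cite{Im} combine the restart with an exponential potential and obtain a ratio of $\bigO(\log m/\log\log m)$ for the makespan on $m$ unrelated machines. The optimal ratio for that problem is now known to be $\Theta(\sqrt{\log m})$; see Ayvazo and Cohen~\cite{AC} and the references there. The method of~\cite{Im} can be adapted to give $\bigO(d/\log d)^{d+1}$ in our setting, which leaves an exponential gap to $B_{d+1}$. We are not aware of earlier bounds that determine the base of the exponential in random order, either for the optimal algorithm or for best replies.

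\subsection{Our Contribution}

Our main result concerns the optimal competitive ratio $\rho_d$ in random order when the number of requests is known. For both weighted and unweighted requests and all sufficiently large $d$, we show that
\[
B_{d+1}\;\le\;\rho_d\;\le\;B_{d+1}\cdot e^{\bigO(d\ln\ln d/\ln d)}
\]
(Theorems~\ref{thm:bell} and~\ref{thm:weighted}). For the $\ell_p$-norm of the load vector, the same proofs give an optimal ratio of $(1+o(1))\frac{p}{e\ln p}$. To first order, deciding online in random order therefore costs exactly as much as deciding offline in polynomial time.

The algorithm follows the scheme of Kesselheim et al.~\cite{KRTV}. For fixed $d$, it runs in polynomial time if the allocations are listed explicitly or are the paths between two nodes of a network. The new step is to split the requests into a few groups in which any two weights are either almost equal or far apart, and to serve the groups separately. This makes the relevant parts of the load independent, which yields the sharp constant $1/e$. For unweighted requests, we obtain the same bound with a decentralized rule that uses best replies to load-dependent prices and one reset (Theorem~\ref{thm:prices}).

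Our second result determines what the order can do for the best reply algorithm itself (Theorem~\ref{thm:br}). Let
\[
\sigma=\int_{\ln2}^{\infty}\frac{\mathrm dx}{x(e^x-1)}\approx0.5715
\qquad\text{and}\qquad
\gamma=\frac{e^{-\sigma}}{\ln 2}\approx0.815 .
\]
For unweighted requests in random order, its competitive ratio is $(\gamma d)^d$ up to a factor of $d^{\bigO(\ln d)}$. The lower bound holds on one instance for all orders simultaneously. Thus a random order is exponentially better than the worst order, and in the worst case no order is substantially better than a random one.

Both lower bounds use general families of allocations, and we do not claim them for networks or singletons. Our upper bounds are designed for large $d$, and we claim no improvement over~\cite{KST} for small degrees. The proofs of the technical lemmas are in the appendix.

\section{Preliminaries}

Let $\C_d$ be the set of polynomials of degree at most $d$ with non-negative coefficients. A finite set $R$ of resources with cost functions $c_r\in\C_d$ is known in advance. Each request $i\in[n]=\{1,\dots,n\}$ has a weight $w_i>0$ and a non-empty family $\mathcal S_i\subseteq2^R$ of allocations. An instance is \emph{unweighted} if all weights are $1$. Under an allocation vector $\mathbf S=(S_1,\dots,S_n)$, resource $r$ has load $w_r(\mathbf S)=\sum_{i:r\in S_i}w_i$, and the total cost is
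\[
C(\mathbf S)=\sum_{r\in R}F_r(w_r(\mathbf S)),\qquad\text{where }F_r(y)=y\,c_r(y).
\]
We fix an optimal vector $\mathbf S^*$ and write $\OPT=C(\mathbf S^*)$ and $x_r=w_r(\mathbf S^*)$.

In the \emph{random order model}, an adversary fixes the instance, the algorithm learns $n$, and the requests arrive in uniformly random order. The algorithm is $\rho$-competitive if its cost satisfies $\E[\ALG]\le\rho\,\OPT$ on every instance. Given current loads $y_r$, the best reply algorithm chooses $S_i\in\mathcal S_i$ minimizing $\sum_{r\in S_i}w_ic_r(y_r+w_i)$. We call this minimum the \emph{arrival cost} of request $i$. Ties are broken by any online rule.

Throughout, we use the abbreviations
\[
p=d+1,\qquad L=\ln p,\qquad H=L^2,\qquad\theta=L-6\ln L,
\]
so that $e^\theta=p/L^6$. Constants in asymptotic notation are absolute. Except in Theorem~\ref{thm:bell}, we assume that $d$ is sufficiently large. For $\lambda\ge1$ and $y,w\ge0$, comparing monomials gives
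\begin{equation}\label{eq:basic}
c_r(\lambda y)\le\lambda^dc_r(y)\qquad\text{and}\qquad F_r(y+w)-F_r(y)\le p\,w\,c_r(y+w).
\end{equation}
The Bell number $B_p=e^{-1}\sum_{k\ge 0}k^p/k!$ is the $p$-th moment of a Poisson variable with mean $1$. Its term for $k=\lceil p/L\rceil$ shows that
\begin{equation}\label{eq:bell}
B_p\ge\Bigl(\frac{p}{eL}\Bigr)^p .
\end{equation}

To generate a random order, we give every request an independent exponential \emph{clock} with mean $1$ and sort by the clocks. A clock that has not yet rung rings at rate $1$. Hence the time derivative of an expectation is the expected sum, over all remaining clocks, of the change caused by that clock ringing.

Both of our algorithms hand a small sample of the requests to the best reply algorithm. The following lemma shows that this costs little.

\begin{lemma}\label{lem:sample}
Let $m$ be binomially distributed with parameters $n$ and $e^{-H}$, independently of the random order. Suppose that the first $m$ requests, or the last $m$ requests, are allocated by the best reply algorithm as if there were no others. Suppose further that the allocation of the other requests, taken by itself, has expected cost at most $\rho\,\OPT$. Then the expected total cost is at most $(e^{\bigO(p/L)}\rho+B_p)\OPT$.
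\end{lemma}

\section{Unweighted Resource Allocation Problems}

In this section, we first prove the lower bound for all online algorithms. We then analyze the best reply algorithm, and finally show how to modify it so that it nearly meets the lower bound.

The first construction uses partition systems in the sense of Feige~\cite{Feige}, which also underlie the hardness result in~\cite{PG}. We hide the good partition by revealing one coordinate of its name with each request.

\begin{theorem}\label{thm:bell}
For every $d\in\mathbb N$, no randomized online algorithm has a competitive ratio below $B_{d+1}$ for unweighted instances with cost functions in $\C_d$ in random order.
\end{theorem}

\begin{proof}
Let $n,b\ge2$. The resources are all maps $r:[b]^n\to[n]$, each with cost function $y^d$. Draw $\tau^*\in[b]^n$ uniformly at random. Request $i$ has one allocation $\{r:r(\tau)=i\}$ for every $\tau\in[b]^n$ with $\tau_i=\tau^*_i$. If all requests choose $\tau^*$, then every resource has load $1$, so $\OPT\le|R|$.

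Request $i$ reveals only $i$ and $\tau^*_i$. If it arrives before request $j$, the vector chosen for it is independent of $\tau^*_j$. The two requests therefore choose the same vector with probability at most $1/b$. With probability at least $1-n^2/b$, all $n$ chosen vectors are distinct. In this case, the load $X_n$ of a uniformly random resource is binomial with parameters $n$ and $1/n$, and the cost is $|R|\,\E[X_n^p]$. Hence some fixed $\tau^*$ forces a ratio of at least $(1-n^2/b)\E[X_n^p]$. Letting first $b$ and then $n$ tend to infinity gives $B_p$.
\end{proof}

For the best reply algorithm, define
\[
\varrho_k=\Bigl(1+\frac1k\Bigr)^d,\qquad s_k=\sum_{j=1}^{k-1}\frac{\ln\varrho_j}{\varrho_j-1},\qquad K=\min\{k\in\mathbb N:\varrho_k<2\}.
\]

\begin{theorem}\label{thm:br}
For unweighted instances with cost functions in $\C_d$, the best reply algorithm is $\bigO(d^3(\gamma d)^d)$-competitive in random order. For every sufficiently large $d$, there is such an instance on which its cost is at least $d^{-\bigO(\ln d)}(\gamma d)^d\,\OPT$ for every order and every way of breaking ties.
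\end{theorem}

\begin{proof}
Let each request arrive when its clock rings. At time $s$, let $y_r(s)$ be the load of $r$, and let $x_r(s)$ be the number of waiting requests $i$ with $r\in S_i^*$. For $k\ge1$, consider the potential
\[
\Pi_k(s)=\sum_{r\in R}x_r(s)\,c_r\bigl(\max\{y_r(s)+1,\,kx_r\}\bigr).
\]
Every waiting request could choose its optimal allocation. Thus the arrival costs that the waiting requests would have at time $s$ sum to at most $\Pi_k(s)$.

An arrival changes $\Pi_k$ in two stages. First, the request is removed from the counts $x_r(s)$. Summed over all waiting requests, these decreases equal $\Pi_k(s)$. Second, the load of every chosen resource $r$ grows from some $y$ to $y+1$. This affects $\Pi_k$ only if $x_r\ge1$ and $y+1\ge kx_r$. In that case, by~\eqref{eq:basic} and the convexity of $t\mapsto(1+t)^d-1$, the increase is at most
\[
x_r\Bigl(\bigl(1+\tfrac1{kx_r}\bigr)^d-1\Bigr)c_r(y+1)\le(\varrho_k-1)\,c_r(y+1).
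\]
So the second stage adds at most $\varrho_k-1$ times the arrival cost. For $Q_k(s)=e^s\,\E[\Pi_k(s)]$, we obtain $Q_k'\le(\varrho_k-1)Q_k$, and therefore
\[
Q_k(s)\le\varrho_k\,Q_k(s_k)\qquad\text{for }s\in[s_k,s_{k+1}].
\]
Next, $\Pi_{k+1}(s)\le\Pi_k(s)+(k+1)^d\sum_rx_r(s)c_r(x_r)$ and $\E[x_r(s)]=e^{-s}x_r$. This gives $Q_{k+1}\le Q_k+(k+1)^d\OPT$. Since $Q_1(0)=\OPT$, induction yields $Q_k(s_k)\le k^{d+1}\OPT$.

The interval $[s_k,s_{k+1}]$ has length at most $1$, so the arrival costs paid during it have expectation at most $k(k+1)^de^{-s_k}\OPT$. These intervals cover $[0,\infty)$. By~\eqref{eq:basic}, the total cost is at most $p$ times the sum of all arrival costs. Hence
\[
\E[\ALG]\le p\sum_{k\ge1}k(k+1)^de^{-s_k}\,\OPT .
\]
Lemma~\ref{lem:asym} in the appendix shows that the sum is $\bigO(d^2(\gamma d)^d)$. It also shows that $K=\bigO(d)$ and $K^de^{-s_K}=\Theta((\gamma d)^d)$, so the lower bound follows from Proposition~\ref{prop:lower}.
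\end{proof}

It remains to construct the instance. Every request owns a private \emph{home}, which is a cheap allocation as long as nobody else uses it. We make every arriving request load a part of the home of each request that is still waiting. Auxiliary \emph{markers} record who has arrived. A marker is cheap to set, but using it a second time is $2^d$ times as expensive, and this keeps the load away from the homes of past requests.

\begin{proposition}\label{prop:lower}
For every sufficiently large $d$, there is an unweighted instance with cost functions $c_r(y)=a_ry^d$ and $\OPT\le\lceil d^{20}e^{s_K}\rceil$ on which the best reply algorithm has cost at least $\frac14K^{d-4\ln d}$ for every order and every way of breaking ties.
\end{proposition}

\begin{proof}
Let $\delta=4(\ln d)/d$, $\varepsilon=2\delta$ and $n=\lceil d^{20}e^{s_K}\rceil$. By Lemma~\ref{lem:asym}, $n\le e^{0.6d}$.

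\paragraph*{The schedule.}
Let $\varphi:[1,\infty)\to\mathbb R$ interpolate the values $\varphi(k)=k^d$, $k\in\mathbb N$, linearly. Put $z_1=1$. While $z_\ell<K$ and $\ell<n$, let $z_{\ell+1}$ be the largest $z\le\lfloor z_\ell\rfloor+1$ with
\begin{equation}\label{eq:step}
(n-\ell)(z-z_\ell)\lfloor z_\ell\rfloor^d\le(1-3\varepsilon)\varphi(z_\ell)
\quad\text{and}\quad
\varphi(z)\le e^{1/d}\varphi(z_\ell).
\end{equation}
By Lemma~\ref{lem:length} in the appendix, $z_{\ell^*+1}=K$ for some $\ell^*<n$. For $\ell\in[\ell^*]$, define
\[
h_\ell=\tfrac12\varphi(z_\ell)^{-\delta},\qquad
P_\ell=h_\ell\,\varphi(z_\ell),\qquad
\lambda_\ell=h_\ell(z_{\ell+1}-z_\ell)\lfloor z_\ell\rfloor^d .
\]
The heights $h_\ell$ decrease, the prices $P_\ell$ increase, and $(n-\ell)\lambda_\ell\le(1-3\varepsilon)P_\ell$. Let $N_\ell=\{t\in[\ell^*]:t\ge\ell,\ \varepsilon P_t\le P_\ell\}$ and $N_{\ell^*+1}=\emptyset$.

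\paragraph*{The instance.}
There are $n$ requests. The home of each request is its own copy of the square $[0,1)^2$. For $\ell\in[\ell^*]$, its \emph{$\ell$-th strip} is $\{\zeta\bmod1:z_\ell\le\zeta<z_{\ell+1}\}\times[0,h_\ell)$, and its \emph{$\ell$-th base} is $[0,1)\times[0,\varepsilon h_\ell)$. Cut each home into finitely many rectangles so that all strips and bases are unions of rectangles. Each rectangle is a resource whose coefficient is its area. For all $\ell\in[\ell^*]$ and $j\in[n]$, there is also a marker $(\ell,j)$ with coefficient
\[
\mu_\ell=\frac{P_\ell}{(2^d-1)(n-\ell)} .
\]
Finally, there is a \emph{padding resource} $b_\ell$ for each $\ell\in[\ell^*]$, whose coefficient we fix below.

One allocation of request $i$ is its entire home, so $\OPT\le n$. In addition, for every $\ell\in[\ell^*]$ and every $U\subseteq[n]\setminus\{i\}$ with $|U|=n-\ell$, it has an allocation $S(i,\ell,U)$ consisting of
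\begin{itemize}
\item the $\ell$-th strip of home $j$ and the marker $(\ell,j)$, for all $j\in U$;
\item the $\ell$-th base of home $i$ and the padding resource $b_\ell$;
\item the markers $(t,i)$ with $t\in N_{\ell+1}\cap N_\ell$, and the markers $(t,j)$ with $t\in N_{\ell+1}\setminus N_\ell$ and $j\notin U$.
\end{itemize}
The total coefficient $M_\ell$ of the markers in $S(i,\ell,U)$ depends only on $\ell$. Each of these markers $(t,j)$ satisfies $P_t\le2P_\ell/\varepsilon$. Since $n\le e^{0.6d}$ and $0.6<\ln2$, we get
\[
M_\ell\le\frac{2n(1+\ln n)}{\varepsilon(2^d-1)}\,P_\ell\le\varepsilon P_\ell .
\]
We define the coefficient $a_{b_\ell}$ by
\begin{equation}\label{eq:pad}
(n-\ell)\lambda_\ell+\varepsilon P_\ell+M_\ell+a_{b_\ell}=P_\ell ,
\end{equation}
so that $a_{b_\ell}\ge\varepsilon P_\ell$.

\paragraph*{The run of the algorithm.}
Fix any order. For $\ell\in[\ell^*]$, let $i$ be the $\ell$-th request and let $U_\ell$ be the set of requests after it. We show by induction that $S(i,\ell,U_\ell)$ is the unique best reply of $i$. By the induction hypothesis, the following holds just before $i$ arrives.
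\begin{enumerate}
\item[(a)] In the home of every $j\in U_\ell\cup\{i\}$, a point $(u,v)$ with $v<h_\ell$ has load $|\{\zeta\in[1,z_\ell):\zeta\equiv u \pmod 1\}|$. In particular, for $h\le h_\ell$, using the part $[0,1)\times[0,h)$ of such a home costs $h\,\varphi(z_\ell)$.
\item[(b)] For $t\ge\ell$, the marker $(t,j)$ has load $1$ if $t\in N_\ell$ and $j$ arrived before $i$, and load $0$ otherwise.
\item[(c)] The resource $b_t$ has load $1$ if $t<\ell$, and load $0$ otherwise.
\end{enumerate}
Thus each strip in $S(i,\ell,U_\ell)$ costs $\lambda_\ell$, its base costs $\varepsilon P_\ell$, and its other resources are unused. By~\eqref{eq:pad}, it costs exactly $P_\ell$. We show in four cases that every other allocation of $i$ costs more.

\paragraph*{Case 1: the home of $i$.}
By (a), it costs at least $P_\ell+(1-h_\ell)>P_\ell$.

\paragraph*{Case 2: $S(i,t,U)$ with $t<\ell$.}
If $\varepsilon h_t\ge h_\ell$, then the base costs at least $P_\ell$ by (a), and the padding adds a positive amount. Otherwise $(\varphi(z_\ell)/\varphi(z_t))^\delta<1/\varepsilon\le d$, which implies $P_\ell/P_t\le d^{1/\delta}=e^{d/4}$. By (c), the padding alone then costs at least $2^d\varepsilon P_t>P_\ell$.

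\paragraph*{Case 3: $S(i,t,U)$ with $t>\ell$ and $t\notin N_\ell$.}
The padding alone costs at least $\varepsilon P_t>P_\ell$.

\paragraph*{Case 4: $S(i,t,U)$ with $t\in N_\ell$ and $(t,U)\ne(\ell,U_\ell)$.}
Let $g=\varphi(z_t)/\varphi(z_\ell)\ge1$ and $j\in U$. If $j$ has already arrived, then by (b) the cost of the marker $(t,j)$ exceeds its coefficient by $(2^d-1)\mu_t>\lambda_t$. If $j$ is still waiting, then by (a) the points of its $t$-th strip that belong to $\zeta\in[z_t,z_{t+1})$ have load $\lfloor\zeta\rfloor-\lfloor\zeta-z_\ell\rfloor-1$. By Lemma~\ref{lem:strip} in the appendix, this strip costs at least $g^{-1-\delta}\lambda_t$. The base costs $g^{-1}\varepsilon P_t$.

Using~\eqref{eq:pad}, the bound $a_{b_t}\ge\varepsilon P_t$ and the inequality of arithmetic and geometric means, the allocation costs at least
\[
P_t\bigl(\varepsilon+(1-\varepsilon)g^{-1-\delta}\bigr)\ge P_\ell\,g^{1-\delta}g^{-(1-\varepsilon)(1+\delta)}=P_\ell\,g^{2\delta^2}.
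\]
If $t>\ell$, this exceeds $P_\ell$ because $g>1$. If $t=\ell$, then $U$ contains a request that has already arrived, and the estimate for its marker is strict.

This completes the induction. The total cost is at least the arrival cost of the $\ell^*$-th request, which is $P_{\ell^*}\ge\frac12(e^{-1/d}K^d)^{1-\delta}\ge\frac14K^{d-4\ln d}$.
\end{proof}

Two modifications bring best replies close to the bound of Theorem~\ref{thm:bell}. We let prices grow exponentially at small loads, and we reset the loads shortly before the end. Both ideas come from load balancing~\cite{GM,Mol,Im}. What matters here is the shape of the prices and the time of the reset. For real $y\ge0$, let
\[
G_r(y)=\max_{j\in\{0,1,2,\dots\}}e^{-\theta j}F_r(y+j).
\]
The \emph{modified best reply algorithm} draws $m$ as in Lemma~\ref{lem:sample}. Each of the first $n-m$ requests minimizes $\sum_{r\in S_i}(G_r(y_r+1)-G_r(y_r))$. The last $m$ requests are served by the best reply algorithm, restarted from zero loads.

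\begin{theorem}\label{thm:prices}
For sufficiently large $d$ and unweighted instances with cost functions in $\C_d$, the modified best reply algorithm is $B_{d+1}e^{\bigO(d\ln\ln d/\ln d)}$-competitive in random order.
\end{theorem}

\begin{proof}
Let $\lambda=(p/(e\theta))^p$, and drop the index $r$. The function $G$ is convex and non-decreasing, with $G\ge F$ and $G(y+1)\le e^\theta G(y)$. Since $F(0)=0$, we have $G(0)=e^{-\theta}G(1)$. From $F(j)\le j^pF(1)$ we get $G(0)\le\lambda F(1)$. From $F(y+j)\le e^{pj/y}F(y)$ we get $G(y)=F(y)$ for $y\ge p/\theta$. We claim that all integers $x\ge1$ and $y\ge0$ satisfy
\begin{equation}\label{eq:smooth}
x\bigl(G(y+1)-G(y)\bigr)\le3e^\theta\bigl(G(y)-G(0)+\lambda F(x)\bigr).
\end{equation}
The bracket on the right is at least $\max\{G(y),\lambda F(x)\}$, which settles the case $x\le3$. For $x>3$, let $v=\max\{y,xp/(3\theta)\}\ge p/\theta$. By convexity,
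\[
G(y+1)-G(y)\le F(v+1)-F(v)\le(e^{3\theta/x}-1)F(v)\le\tfrac3xe^\theta F(v).
\]
Either $F(v)=G(y)$ or $F(v)\le(p/(3\theta))^pF(x)\le\lambda F(x)$. This proves~\eqref{eq:smooth}.

We may take the first $n-m$ requests to be those whose clocks ring before time $H$. Each of them minimizes the increase of $\Phi=\sum_r(G_r(y_r)-G_r(0))$. Comparing with the optimal allocations and applying~\eqref{eq:smooth} with $x=x_r$ gives
\[
\tfrac{\mathrm d}{\mathrm ds}\E[\Phi]\le3e^\theta\bigl(\E[\Phi]+\lambda\,\OPT\bigr).
\]
At time $H$, we thus have $\E[\Phi]\le\lambda e^{3p/L^4}\OPT$. These requests cost at most $2\Phi$, because $G(0)\le G(y)/2$ for $y\ge1$. By~\eqref{eq:bell}, $\lambda\le B_pe^{\bigO(p\ln L/L)}$, and Lemma~\ref{lem:sample} finishes the proof.
\end{proof}

\section{Weighted Resource Allocation Problems}

The prices above are tuned to requests of one weight, so arbitrary weights need a different algorithm. By splitting resources, we may assume that $F_r(y)=a_ry^{q_r}$ with $q_r\in[p]$. A \emph{fractional allocation} of a set $A$ of requests specifies a distribution on $\mathcal S_i$ for each $i\in A$. We write $f_{ir}$ for the probability that $i$ uses $r$. As in Azar and Epstein~\cite{AE}, we consider the convex program
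\begin{equation}\label{eq:cp}
\min\ \sum_{r\in R}a_r\Bigl[\Bigl(\sum_{i\in A}w_if_{ir}\Bigr)^{q_r}+\sum_{i\in A}w_i^{q_r}f_{ir}\Bigr].
\end{equation}
Let $f(A)$ be a solution within a factor of $2$ of the minimum, and let $V_r(A)$ be the value of the square bracket at $f(A)$. The solution must not depend on the order in which $A$ arrived. To ensure this, we give each request an independent random label and pass the requests to a deterministic solver sorted by label. We condition on the labels from now on.

The \emph{class} of request $i$ is $\lceil L\ln w_i\rceil$, and its \emph{group} is its class modulo $M=\lceil2L^2\rceil$. The \emph{grouped rounding algorithm} works as follows.
\begin{enumerate}
\item Draw $m$ as in Lemma~\ref{lem:sample}, and serve the first $m$ requests by the best reply algorithm.
\item When a later request $i$ arrives, let $A$ be the set of all requests of its group seen so far, including $i$ and those from Step~1. Draw $S_i$ from the distribution that $f(A)$ specifies for $i$.
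\end{enumerate}
For explicitly listed allocations or paths in a network, \eqref{eq:cp} is a convex program of polynomial size, so for fixed $d$ the algorithm runs in polynomial time.

\begin{theorem}\label{thm:weighted}
For sufficiently large $d$ and weighted instances with cost functions in $\C_d$, the grouped rounding algorithm is $B_{d+1}e^{\bigO(d\ln\ln d/\ln d)}$-competitive in random order.
\end{theorem}

\begin{proof}
As in~\cite{KRTV}, we expose the order backwards. Let the requests arrive by \emph{decreasing} clock value, and let those with value above $H$ be the first $m$. Let $A_g(s)$ be the set of requests in group $g$ with clock value at least $s$. A request of group $g$ with clock value $s\le H$ is then allocated according to $f(A_g(s))$.

Let $x_{r,g}$ be the load that group $g$ puts on $r$ in $\mathbf S^*$. The restriction of $\mathbf S^*$ to $A_g(s)$ is feasible for~\eqref{eq:cp} and has value at most $2\sum_ra_rx_{r,g}^{q_r}$. Since $\sum_gx_{r,g}^{q_r}\le x_r^{q_r}$, the quantities
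\[
U_r=\frac1H\int_0^H\sum_g\E[V_r(A_g(s))]\,\mathrm ds
\]
satisfy $\sum_ra_rU_r\le4\,\OPT$. By Proposition~\ref{prop:moment} and~\eqref{eq:bell}, the requests of Step~2, taken by themselves, have expected cost at most $B_pe^{\bigO(p\ln L/L)}\OPT$. The theorem follows from Lemma~\ref{lem:sample}.
\end{proof}

It remains to bound the moments of the load. Inequalities of this type with an unspecified constant in the base are classical for martingales~\cite{Hit}, and Case~2 below uses Burkholder's stopping argument~\cite{Bur}. The sharp constant comes from Case~3, where the groups provide independence.

\begin{proposition}\label{prop:moment}
For every resource $r$, the load $Y$ placed on $r$ in Step~2 satisfies
\[
\E[Y^{q_r}]\le\Bigl(\frac p{eL}\Bigr)^pe^{\bigO(p\ln L/L)}\,U_r .
\]
\end{proposition}

\begin{proof}
Write $q=q_r$ and $U=U_r$, and call a request a \emph{hit} if Step~2 allocates it to a set containing $r$. Let $s$ run from $0$ to $H$, and expose the allocation of each request when its clock rings. A request $i\in A_g(s)$ then becomes a hit at rate $f_i(s)=f_{ir}(A_g(s))$. Put $f_i(s)=0$ after its clock has rung. The process of a group depends only on its own clocks and random draws, so different groups are independent.

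For a set $J$ of requests, let $Y_J(s)$ be the total weight of the hits in $J$ up to time $s$, and let $\Lambda_J(s)=\int_0^s\sum_{i\in J}w_if_i(t)\,\mathrm dt$. Suppose that all weights in $J$ are at most $\omega$, and let $\eta>0$. By convexity, $e^{\eta w_i/\omega}-1\le e^\eta w_i/\omega$ for all $i\in J$. Hence
\begin{equation}\label{eq:super}
\exp\Bigl(\frac{\eta\,Y_J(s)-e^\eta\Lambda_J(s)}{\omega}\Bigr)
\end{equation}
is a supermartingale that starts at $1$. Let $\Lambda=\Lambda_{[n]}(H)$. The definition of $U$ and Jensen's inequality give
\begin{equation}\label{eq:moments}
\E\Bigl[\sum_{i\text{ hit}}w_i^q\Bigr]\le HU
\qquad\text{and}\qquad
\E[\Lambda^q]\le(MH)^qU .
\end{equation}

We use $\E[Y^q]=\int_0^\infty qz^{q-1}\PP[Y>z]\,\mathrm dz$. For given $z>0$, call a request \emph{light} if its weight is at most $p^{-3/2}z$, \emph{heavy} if its weight exceeds $z$, and \emph{medium} otherwise. If $Y>z$, one of the following three cases occurs. We bound the contribution of each to the integral.

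\paragraph*{Case 1: $\Lambda>e^{-\theta}z$, or there is a heavy hit.}
The contribution is at most $e^{\theta q}\E[\Lambda^q]+\E[\sum_{i\text{ hit}}w_i^q]$. By~\eqref{eq:moments} and $e^\theta MH\le3p/L^2$, this is at most $((3p/L^2)^p+H)U$.

\paragraph*{Case 2: $\Lambda\le e^{-\theta}z$, and the light hits weigh more than $3z/L$.}
Let $J$ be the set of light requests, and let $\tau$ be the first time at which $Y_J$ exceeds $z/L$. Then $\PP[\tau\le H]\le\PP[Y>z/L]$, and $Y_J(\tau)\le2z/L$ if $\tau\le H$. Consider~\eqref{eq:super} with $\eta=1$ and $\omega=p^{-3/2}z$. In the present case, it grows between $\tau$ and $H$ by a factor of at least
\[
\exp\bigl(p^{3/2}(1/L-e^{1-\theta})\bigr)\ge2L^p .
\]
By optional stopping and Markov's inequality, this case has probability at most $\PP[Y>z/L]/(2L^p)$. Its contribution is at most $\frac12\E[Y^q]$.

\paragraph*{Case 3: $\Lambda\le e^{-\theta}z$, and the medium hits weigh more than $(1-3/L)z$.}
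Let $J_k$ be the set of medium requests of class $k$. The classes of two medium requests differ by less than $\frac32L^2+1\le M$. So the non-empty sets $J_k$ lie in distinct groups, and their processes are independent.

Let $\mathcal E_j$ be the event that Case~3 occurs and $j$ is the largest class with a medium hit. Put $\omega_j=e^{j/L}$. For $k\le j$, let $D_k$ be the value at time $H$ of~\eqref{eq:super} with $J=J_k$, $\eta=\theta$ and $\omega=\omega_j$. On $\mathcal E_j$, we have
\[
\prod_{k\le j}D_k\ge e^{\vartheta z/\omega_j},\qquad\text{where }\vartheta=(1-3/L)\theta-1=L-\bigO(\ln L).
\]
For $k<j$, we have $\E[D_k]\le1$. For $k=j$, the supermartingale is at most $e^\theta$ at the first hit in $J_j$. Optional stopping therefore gives $\E[D_j\mathbf 1\{J_j\text{ contains a hit}\}]\le e^\theta\nu_j$, where $\nu_j$ is the expected number of hits of class $j$. By independence and Markov's inequality,
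\[
\PP[\mathcal E_j]\le e^\theta\nu_j\,e^{-\vartheta z/\omega_j}.
\]
Every weight of class $j$ exceeds $e^{-1/L}\omega_j$. Integrating over $z$, summing over $j$ and using~\eqref{eq:moments}, the contribution of this case is at most
\[
e^\theta\frac{q!}{\vartheta^q}\sum_j\nu_j\omega_j^q
\le e^\theta q!\Bigl(\frac{e^{1/L}}\vartheta\Bigr)^qHU
\le ep^2H\Bigl(\frac{p\,e^{1/L}}{e\vartheta}\Bigr)^pU .
\]
The last step uses $e^\theta\le p$, $q!\le eq(q/e)^q$ and $q\le p$.

We add the three contributions and subtract $\frac12\E[Y^q]$, which is finite. Since $e^{1/L}/\vartheta=e^{\bigO(\ln L/L)}/L$, the claim follows.
\end{proof}

\appendix
\section{Appendix}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The sample contains each request independently with probability $e^{-H}$, and its order is uniform. It is thus distributed as the sequence of requests whose clocks ring before time $t_0=-\ln(1-e^{-H})\le2e^{-H}$. Let $C(t)$ be the cost of the best reply algorithm at time $t$, and let $y_r$ be its loads. By~\eqref{eq:basic} and comparison with the optimal allocations,
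\[
\tfrac{\mathrm d}{\mathrm dt}\E[C(t)]\le p\,\E\Bigl[\sum_rx_rc_r(y_r+x_r)\Bigr].
\]
If $y_r\ge(p/H)x_r$, then $x_rc_r(y_r+x_r)\le(H/p)e^HF_r(y_r)$. Otherwise, $x_rc_r(y_r+x_r)\le(1+p/H)^dF_r(x_r)$. The derivative is therefore at most $He^H\E[C(t)]+p(1+p/H)^d\OPT$, which gives
\[
\E[C(t_0)]\le p\,e^{2H}(1+p/H)^d\,\OPT\le(2p/L^2)^p\,\OPT .
\]
For $\alpha\in(0,1)$, convexity of each monomial yields
\[
F_r(y+y')\le(1-\alpha)^{-d}F_r(y)+\alpha^{-d}F_r(y').
\]
Apply this with $\alpha=6/L$, where $y'$ is the load of the sample and $y$ is the load of the other requests. The expected total cost is at most $(e^{\bigO(p/L)}\rho+(p/(3L))^p)\OPT$, and~\eqref{eq:bell} completes the proof.
\end{proof}

\subsection{Unweighted Resource Allocation Problems}

\begin{lemma}\label{lem:asym}
We have $K=d/\ln2+\bigO(1)$, $s_K=\sigma d+\bigO(1)$ and $K^de^{-s_K}=\Theta((\gamma d)^d)$. Moreover, $\sum_{k\ge1}k(k+1)^de^{-s_k}=\bigO(d^2(\gamma d)^d)$.
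\end{lemma}

\begin{proof}
The inequality $\varrho_k<2$ is equivalent to $k>1/(2^{1/d}-1)$, which gives the first claim. The function $\psi(x)=x/(e^x-1)$ decreases from $1$ to $0$ on $(0,\infty)$. We have $s_{j+1}-s_j=\psi(\ln\varrho_j)$ and $d/(j+1)\le\ln\varrho_j\le d/j$. Comparing the sum with an integral gives
\[
s_K=\int_0^{d/\ln2}\psi(d/u)\,\mathrm du+\bigO(1)=\sigma d+\bigO(1),
\]
and the third claim follows.

For $g_k=k^de^{-s_k}$, we have $\ln(g_{k+1}/g_k)=\ln\varrho_k-\psi(\ln\varrho_k)$. This is non-negative exactly for $k<K$, so $g_K$ is the largest term. For $k\ge4d$, it is at most $\frac14-\psi(\frac14)<-\frac12$. Since $(k+1)^de^{-s_k}\le e\,g_{k+1}$, the sum is $\bigO(d^2g_K)$.
\end{proof}

The last two lemmas use the notation from the proof of Proposition~\ref{prop:lower}.

\begin{lemma}\label{lem:length}
There is an $\ell^*<n$ with $z_{\ell^*+1}=K$.
\end{lemma}

\begin{proof}
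Suppose not, so that the steps $\ell=1,\dots,n-1$ all end below $K$. In each step, one of the inequalities in~\eqref{eq:step} is tight or $z_{\ell+1}$ is an integer.

Consider a step in which the first inequality is tight, and let $k=\lfloor z_\ell\rfloor$. Then $\varphi(z_{\ell+1})/\varphi(z_\ell)=1+\xi$ with $\xi=(1-3\varepsilon)(\varrho_k-1)/(n-\ell)$. Since $1+\xi\le e^{1/d}$, we have $\ln(1+\xi)\ge e^{-1/d}\xi$, and hence
\[
\frac1{n-\ell}\le\frac{e^{1/d}}{1-3\varepsilon}\cdot\frac{\ln\varphi(z_{\ell+1})-\ln\varphi(z_\ell)}{\varrho_k-1}.
\]
The function $\ln\varphi$ grows by $\ln\varrho_k$ on $[k,k+1]$. As $s_K\le0.6d$, these steps contribute at most $e^{1/d}s_K/(1-3\varepsilon)\le s_K+15\ln d$ to $\sum_{\ell<n}1/(n-\ell)$.

There are at most $d^2\ln K+K\le d^3$ other steps, and they contribute at most $1+3\ln d$. This contradicts $\sum_{\ell<n}1/(n-\ell)\ge\ln n\ge s_K+20\ln d$.
\end{proof}

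\begin{lemma}\label{lem:strip}
Let $t\in N_\ell$, $g=\varphi(z_t)/\varphi(z_\ell)$ and $\zeta\in[z_t,z_{t+1})$. Put $k=\lfloor\zeta\rfloor=\lfloor z_t\rfloor$ and $a=\lfloor\zeta-z_\ell\rfloor$. Then $(k-a)^d\ge g^{-1-\delta}k^d$.
\end{lemma}

\begin{proof}
The claim is trivial for $a=0$, so let $a\ge1$. Since $\zeta-a\ge z_\ell\ge1$, we have $k-a\ge1$. Define
\[
X=d\ln\frac{k+1}{k+1-a}=\sum_{j=k-a}^{k-1}\ln\varrho_{j+1}.
\]
Because $k<K$, we have $X\ge\ln\varrho_k\ge\ln2$. Linear interpolation gives $\varphi(\zeta)/\varphi(\zeta-a)\ge e^X$. Together with $\varphi(\zeta)\le e^{1/d}\varphi(z_t)$ and $\varphi(\zeta-a)\ge\varphi(z_\ell)$, this yields
\[
\ln g\ge X-1/d\ge(1-2/d)X .
\]
As $t\in N_\ell$, we have $g^{1-\delta}\le1/\varepsilon\le d$, so $X\le2\ln d$. On the other hand, $X\ge\ln\varrho_{k-a+1}\ge d/(k-a+2)$. It follows that $k-a\ge d/(3\ln d)$. Finally, $j\ln\varrho_j$ increases with $j$, so $\ln\varrho_j\le(1+1/j)\ln\varrho_{j+1}$. Therefore
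\[
d\ln\frac k{k-a}=\sum_{j=k-a}^{k-1}\ln\varrho_j\le\Bigl(1+\frac{3\ln d}d\Bigr)X\le(1+\delta)\ln g .\qedhere
\]
\end{proof}

\end{document}
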